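\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Front}{\textsc{Front}}
\newcommand{\Merge}{\textsc{Merge}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{scsp}{Soft Problem}

\begin{document}

\title{Multi-criteria soft constraints with finite costs:\\
NP-hard or solvable in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Ying showed that a semiring homomorphism can lose optimal solutions of a soft constraint problem unless it is order-reflecting. The projections of a multi-criteria problem onto its criteria are not order-reflecting, and we study when the lost optimal values can be recovered efficiently.

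Fix a finite domain and $d$ finite sets of cost functions with nonnegative integer values; infinite costs are excluded. The $i$-th criterion is a sum of functions from the $i$-th set, with weights written in unary. We prove that computing all Pareto-optimal values is either NP-hard or possible in time $n^{O(\log^3 n)}$, and that it is decidable which case holds. If all functions take values in $\{0,1\}$, the second case is polynomial. In general it is not: under the Exponential Time Hypothesis, there is a language with three domain elements and two criteria whose complexity is $n^{\Theta(\log n)}$.

\vskip 2mm
\noindent{\it Keywords}: Abstraction; Soft constraint satisfaction; Pareto front; Complexity dichotomy; Quasi-polynomial time.
\end{abstract}

\section{Introduction}

The semiring framework of Bistarelli, Montanari and Rossi \cite{BMR97} allows the values of a soft constraint problem to be partially ordered. The main use of this freedom is optimization with several criteria. Such a problem has many incomparable optimal values, which form its Pareto front.

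Abstraction \cite{BCR02} is a method for solving a problem through its images in simpler semirings. Li and Ying \cite{LY08} proved that a translation preserves all optimal solutions exactly when it is an order-reflecting semiring homomorphism. They also proved that, under any homomorphism, each optimal abstract value comes from some optimal concrete solution. For a multi-criteria problem the obvious abstractions are the projections onto the single criteria. They are homomorphisms but not order-reflecting, and each locates only one end of the front. Two questions remain. When can the whole front be reconstructed from solutions of the projected problems? And when this cannot be done, can any other method be efficient?

We answer both questions for \emph{finite-valued} languages $\Gamma=(\Gamma_1,\dots,\Gamma_d)$. Here each $\Gamma_i$ is a finite set of functions from powers of a finite domain to $\N$, and criterion $i$ is a sum of functions from $\Gamma_i$. Weights are expressed by repeating constraints, so the front has polynomial size. For $d=1$ the complexity was classified by Thapper and \v{Z}ivn\'y \cite{TZ16}. For $d\ge2$, tractability of the projections is not enough, since the minimum $s$--$t$ cut problem with two criteria is NP-hard \cite{PY00}.

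Our main result (Theorem~\ref{main}) is that, for every finite-valued language, computing the front is either NP-hard or possible in time $n^{O(\log^3n)}$. The dividing condition is decidable. There is no restriction on the domain or the arities, and no unary constraints are assumed to be available. On the easy side, abstraction suffices. After passing to suitable subdomains, one fixes a polylogarithmic number of variables, solves the $d$ projections, and merges their solutions one variable at a time. For $\{0,1\}$-valued functions no variables need be fixed. This gives a P versus NP-hard dichotomy for multi-criteria Max-CSP on every finite domain.

The quasi-polynomial bound cannot be made polynomial in general. Under the Exponential Time Hypothesis (ETH), a language on three elements with costs in $\{0,1,2\}$ is neither polynomial nor NP-hard (Theorem~\ref{inter}).

Section~2 introduces the problems, and Section~3 reduces the classification to languages that allow constants. Section~4 states the dividing condition and proves hardness when it fails. Section~5 derives its local consequences. Section~6 gives the algorithm, the dichotomy and the intermediate example. Related work and conclusions follow.

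\section{Multi-criteria soft constraint problems}

\subsection{The frontier semiring}

Let $\N=\{0,1,2,\dots\}$. Vectors are compared coordinatewise, and smaller costs are better. The finite antichains of $\N^d$ form a c-semiring (cf.\ \cite{BGLR08}). The sum of $A$ and $B$ is the set of minimal elements of $A\cup B$, and their product is the set of minimal elements of $\{a+b:a\in A,\ b\in B\}$.

The \emph{projection} $\pi_i(A)=\min\{a_i:a\in A\}$ is a homomorphism onto the weighted semiring $\langle\N\cup\{\infty\},\min,+,\infty,0\rangle$. For $d\geq 2$ it is not order-reflecting, because it strictly orders some incomparable elements.

\subsection{Languages and problems}

\begin{defi}[languages and problems]
A \emph{language} on a finite nonempty set $D$ is a tuple $\Gamma=(\Gamma_1,\dots,\Gamma_d)$ of finite sets of functions $D^k\to\N$, where $k\ge1$ depends on the function. A \emph{problem} $P$ over $\Gamma$ has a finite set $V$ of variables and a list of constraints, possibly with repetitions. A constraint belongs to one criterion $i$ and applies a function of $\Gamma_i$ to a tuple of variables.

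For an assignment $s:V\to D$, let $F_i(s)$ be the total cost of the constraints in criterion $i$. The \emph{value} of $s$ is $F(s)=(F_1(s),\dots,F_d(s))$, also written $F^P(s)$. The minimal values are called \emph{optimal}. The \emph{size} $n$ of $P$ is the number of its variables and constraints.
\end{defi}

Thus $P$ is a soft constraint problem over the frontier semiring, and $\pi_i(P)$ asks to minimize $F_i$. By $\Front(\Gamma)$ we mean the task of listing all optimal values of $P$, each with an assignment attaining it. There are $O(n^d)$ of them. The language is fixed throughout, and all implied constants may depend on it. Reductions are polynomial-time Turing reductions.

\begin{defi}[closed languages]
A language is \emph{closed} if each $\Gamma_i$ is closed under permuting arguments, identifying arguments, and substituting elements of $D$ for some but not all arguments. For nonempty $B\subseteq D$, let $\Gamma^B$ be the least closed language on $B$ containing the restriction of $\Gamma$ to $B$.
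\end{defi}

The language $\Gamma^B$ is finite. Over a closed language we may assume that the variables of each constraint are distinct. Fixing some variables then gives another problem over the language, up to an additive constant. Consequently, assignments attaining optimal values can be found from an algorithm that returns only the values.

\subsection{One criterion}

Call a set $\Lambda$ of cost functions \emph{symmetric} if there is a probability distribution on the commutative binary operations $g$ of $D$ such that
\[
\mathbb{E}\,f(g(x,y))\le\tfrac12\bigl(f(x)+f(y)\bigr)
\]
for all $f\in\Lambda$ and all tuples $x,y$. Here $g$ acts coordinatewise. This property can be tested by linear programming.

\begin{thm}[Thapper and \v{Z}ivn\'y \cite{TZ16}]\label{tz}
Let $\Lambda$ be a finite set of $\N$-valued functions on a finite domain. The minimum of a sum of constraints from $\Lambda$ is computable in polynomial time if $\Lambda$ is symmetric, and is NP-hard to compute otherwise.
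\end{thm}

\section{Substitution of constants}

In this section we show that it suffices to classify closed languages. We write $MG+P$ for the problem consisting of $M$ copies of each constraint of $G$ together with the constraints of $P$.

\begin{lem}\label{priority}
Let $p$ be an optimal value of $G$, and let $M$ exceed every coordinate of every value of $P$. Then $b$ is a minimal value of $P$ among the assignments with $F^G=p$ if and only if $0\le b_i<M$ for all $i$ and $Mp+b$ is an optimal value of $MG+P$. Every assignment attaining this optimal value has $F^G=p$.
\end{lem}

\begin{proof}
Suppose $MF^G(t)+F^P(t)\le Mp+b$, where all $b_i<M$. Then $F^G(t)\le p$. Since $p$ is optimal, $F^G(t)=p$, and hence $F^P(t)\le b$. All the assertions follow.
\end{proof}

\begin{pro}\label{constants}
From $\Gamma$ one can compute a family $\mathcal B$ of nonempty subsets of $D$ such that:
\begin{itemize}
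\item[(1)] every optimal value of every problem over $\Gamma$ is attained by an assignment whose image lies in some $B\in\mathcal B$;
\item[(2)] $\Front(\Gamma^B)$ reduces to $\Front(\Gamma)$ for every $B\in\mathcal B$.
\end{itemize}
\end{pro}

\begin{proof}
A \emph{frame} is a pair $(X,E)$ with two properties. The set $E$ consists of all assignments attaining some optimal value $p$ of some problem $G$ on the variables $X\neq\varnothing$, and every member of $E$ is injective. The sets $e(X)$, $e\in E$, are the \emph{images} of the frame.

Any optimal value of any problem yields a frame, by the following \emph{contraction}. Choose an assignment $s$ that attains the value and has the smallest possible image, and identify the variables on which $s$ agrees. The value remains optimal. By the choice of $s$, every assignment of the contracted problem that attains it is injective.

Say that a frame $(X',E')$ \emph{improves} $(X,E)$ if each of its images contains an image of $(X,E)$, and either $|X'|>|X|$, or $|X'|=|X|$ and $|E'|<|E|$. Let $\mathcal B$ consist of the images of the frames that cannot be improved. Contraction followed by finitely many improvements proves (1).

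Up to renaming, there are finitely many candidate pairs $(X,E)$. Being a frame amounts to solvability of a Boolean combination of linear inequalities in the multiplicities of the finitely many possible constraints on $X$. Hence $\mathcal B$ is computable.

For (2), let $(X,E)$ be an unimprovable frame, witnessed by $G$ and $p$. Let $e\in E$ and $B=e(X)$. All members of $E$ give the same cost to every possible constraint on $X$. Otherwise we could add such a constraint to $MG$, and Lemma~\ref{priority} would give a frame consisting of those members of $E$ that minimize it. This would be an improvement.

Given a problem over $\Gamma^B$, write it as a problem $P$ over $\Gamma$ on variables $V\supseteq X$, where $z\in X$ stands for the constant $e(z)$. Let $b$ be a minimal value of $P$ among the assignments $t:V\to D$ with $t|_X\in E$. By Lemma~\ref{priority}, $Mp+b$ is an optimal value of $MG+P$. Its contraction is a frame, each of whose images contains an image of $(X,E)$. This frame has at most $|X|$ variables, since it is not an improvement.

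Thus $b$ is attained by some $t$ with $t|_X\in E$ and $t(V)=t(X)$. The assignment $e\circ(t|_X)^{-1}\circ t$ extends $e$ and takes values in $B$. By the preceding paragraph on constraints on $X$, it also has value $b$. So these vectors $b$ are exactly the optimal values of the given problem, and Lemma~\ref{priority} extracts them from the front of $MG+P$.
\end{proof}

\section{Mixed edges and hardness}

From here until Theorem~\ref{main}, $\Gamma$ is closed. Let $U_i$ be the set of unary functions in $\Gamma_i$, and let $U$ be the disjoint union of the $U_i$. For $a\in D$ put
\[
\Phi_i(a)=(u(a))_{u\in U_i},\qquad \Phi(a)=(\Phi_1(a),\dots,\Phi_d(a)),
\]
and define the polyhedron
\[
K=\operatorname{conv}\Phi(D)+\R_+^U .
\]
Choose $C\subseteq D$ so that $\Phi$ maps $C$ bijectively onto the vertices of $K$. An \emph{edge} is a pair $\{a,b\}\subseteq C$ that spans a bounded edge of $K$.

We use four standard facts. The edges form a connected graph on $C$. Distinct vertices of $K$ are incomparable. Every nonnegative linear functional attains its minimum on $K$ at a vertex. The bounded faces are exactly the sets of minimizers of strictly positive functionals.

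\begin{defi}[decoupled languages]
An edge $\{a,b\}$ is \emph{mixed} if $\Phi_i(a)\ne\Phi_i(b)$ for at least two indices $i$. The language is \emph{decoupled} if, for every mixed edge $\{a,b\}$ and every binary function $f\in\Gamma_1\cup\dots\cup\Gamma_d$, the difference $f(a,c)-f(b,c)$ is the same for all $c\in C$.
\end{defi}

Informally, an elementary change that affects several criteria must not interact with the choices made at other variables.

\begin{ex}
On $D=\{0,1\}$, let both $\Gamma_1$ and $\Gamma_2$ be generated by $[x\ne y]$. The edge $\{0,1\}$ is mixed and the language is not decoupled. This is the two-criteria cut problem.

On $D=\{0,1\}^3$, let $\Gamma_i$, for $i=1,2$, be generated by $[x_i\ne y_i]$, $x_3$ and $1-x_3$. The mixed edges change only the third bit, so this language is decoupled.
\end{ex}

\begin{thm}\label{hard}
If $\Gamma$ is closed and not decoupled, then $\Front(\Gamma)$ is NP-hard.
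\end{thm}

\begin{proof}
Let the mixed edge $\{a,b\}$ and the function $f$ violate the condition. By connectivity, $f(a,\cdot)-f(b,\cdot)$ takes different values at the ends of some edge $\{a',b'\}$.

Let $O$ be the set of $c\in D$ such that $\Phi(c)=(1-\xi(c))\Phi(a)+\xi(c)\Phi(b)$ for some $\xi(c)\in[0,1]$. Define $O'$ and $\eta$ in the same way from $a',b'$. Fixing either argument of $f$ gives a member of $U$. Hence, on $O\times O'$,
\[
f=\alpha+\beta\xi+\beta'\eta-\kappa\xi\eta
\]
with rational coefficients and $\kappa\ne0$. Exchanging $a'$ and $b'$ if necessary, we assume $\kappa>0$.

Put $\Delta=\Phi(b)-\Phi(a)$. The functionals whose minimizers on $K$ form exactly the edge $\{a,b\}$ are strictly positive, and they form a relatively open subset of $\Delta^\perp$. Since the edge is mixed, some block $\Delta_j$, extended by zeros, is not a multiple of $\Delta$. We can therefore choose such a functional $y$ with integer entries and $y_j\cdot\Delta_j\neq0$.

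Apply $y_u$ copies of each $u\in U$ to one variable, in the criterion to which $u$ belongs. Let $g:D\to\N^d$ be the resulting value. The sum of the coordinates of $g$ is minimal exactly on $O$. On $O$ we have $g=g(a)+\xi\delta$, where $\delta=g(b)-g(a)$ is nonzero. In the same way we obtain a unary gadget $g'$ whose coordinate sum is minimal exactly on $O'$.

\begin{scsp}
Let $H$ be a graph with $N$ vertices, and let $k\le N$. Take a variable $x_v$ for each vertex $v$ and a variable $z_e$ for each edge $e$ of $H$.

The problem $G$ applies $g$ to every $x_v$. The vector $p=Ng(a)+k\delta$ is a value of $G$ with the least possible coordinate sum, so it is optimal. It is attained exactly when every $x_v$ lies in $O$ and $\sum_v\xi(x_v)=k$.

The problem $P$ contains $f(x_u,z_e)$ and $f(x_v,z_e)$ for each edge $e=uv$. Since $\Delta$ has entries of both signs, every rational multiple of $\xi$ is, on $O$ and up to a constant, a nonnegative multiple of a member of $U$. The same holds for $\eta$ on $O'$. After adding such unary constraints and clearing denominators, the sum of all criteria of $P$, for values in $O$ and $O'$, becomes
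\begin{equation}\label{clique}
\gamma_0+\gamma\sum_{e=uv}\eta(z_e)\bigl(1-\xi(x_u)-\xi(x_v)\bigr),
\end{equation}
with known constants $\gamma_0$ and $\gamma>0$. Finally, add polynomially many copies of $g'$ at every $z_e$. With enough copies, minimizing the sum of the criteria forces every $z_e$ into $O'$, and only $\gamma_0$ changes in (\ref{clique}).
\end{scsp}

By Lemma~\ref{priority}, one call to $\Front(\Gamma)$ gives the minimum of (\ref{clique}) subject to $F^G=p$. The expression is affine in $\xi$ for fixed $\eta$, and conversely. Its minimum over all real $\xi,\eta$ in $[0,1]$ with $\sum\xi=k$ is therefore attained at a $0/1$ point. Such points are realized by $a,b,a',b'$.

The minimum thus equals $\gamma_0-\gamma m$, where $m$ is the largest number of edges spanned by $k$ vertices of $H$. This decides whether $H$ has a $k$-clique.
\end{proof}

\section{Regret in decoupled languages}

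We now assume that $\Gamma$ is closed and decoupled. This section concerns a single variable. Its aim is to show that the trade-offs open to that variable are, on average, independent of the other variables.

Extend $\Phi$ linearly to probability distributions on $D$. A \emph{fractional assignment} $x$ gives a distribution $x_v$ to each variable, and $F(x)$ is the expected value under independent sampling.

Fixing all variables except $v$ turns each constraint on $v$ into a member of $U$. Counting these members, and averaging if the other variables are fractional, gives a vector $w_i\in\R_+^{U_i}$ with
\[
F_i(x)=w_i\cdot\Phi_i(x_v)+\text{(a term independent of $x_v$)}.
\]
We call $w_i$ the \emph{field} of criterion $i$ at $v$. The same argument for a single constraint shows the following \emph{monotonicity}: if $\Phi(\mu)\le\Phi(x_v)$, then replacing $x_v$ by $\mu$ increases the expected cost of no constraint.

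Let $Z_i\subseteq\R^{U_i}$ be the space of vectors orthogonal to $\Phi_i(a)-\Phi_i(b)$ for every mixed edge $\{a,b\}$.

\begin{lem}\label{fields}
As the other variables range over distributions on $C$, any two fields of criterion $i$ at $v$ differ by an element of $Z_i$.
\end{lem}

\begin{proof}
Change one other variable from $c\in C$ to $c'\in C$, keeping the rest at fixed elements. In each constraint containing both variables, a function $f(\cdot,c)$ is replaced by $f(\cdot,c')$, for some binary $f\in\Gamma_i$. The resulting change of the field lies in $Z_i$ because $\Gamma$ is decoupled. Repeating and averaging proves the lemma.
\end{proof}

A \emph{cell} is either $C$ itself or the subset of $C$ representing the vertices of a bounded face of $K$. Fix a cell $L$, and put $h(y)=\min_{a\in L}y\cdot\Phi(a)$ for $y\in\R_+^U$. If $y$ is strictly positive, the minimizers represent the vertices of a bounded face of $K$. Given $i$, we write $y=(w,\zeta)$, where $w$ is the block indexed by $U_i$.

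\begin{lem}\label{decouple}
If $w,w'\in\R_+^{U_i}$ and $w'-w\in Z_i$, then for every $\zeta\ge0$,
\[
h(w,\zeta)-h(w,0)=h(w',\zeta)-h(w',0).
\]
\end{lem}

\begin{proof}
Put $\omega=w'-w$. Call a strictly positive vector $\bar w$ \emph{generic} if $\bar w\cdot\Phi_i(a)\ne\bar w\cdot\Phi_i(b)$ whenever $\Phi_i(a)\ne\Phi_i(b)$.

Let $\bar w$ be generic and $\zeta$ strictly positive. Consider an edge $\{a,b\}$ of the face minimizing $(\bar w,\zeta)$. By genericity, $\Phi(a)$ and $\Phi(b)$ cannot differ in block $i$ alone. So the edge is mixed or $\Phi_i(a)=\Phi_i(b)$. In either case $\omega\cdot\Phi_i(a)=\omega\cdot\Phi_i(b)$.

Hence $\omega\cdot\Phi_i$ is constant on the minimizers. This constant is the derivative of $h$ at $(\bar w,\zeta)$ in the direction $(\omega,0)$. It is locally constant in $\zeta$, because a small change of $\zeta$ can only shrink the set of minimizers. It is therefore the same for all strictly positive $\zeta$.

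By continuity we may add one small vector to both $w$ and $w'$, and so assume that both are strictly positive and $w$ is generic. Then all but finitely many points of the segment between them are generic. For strictly positive $\zeta,\zeta'$, the continuous piecewise linear function
\[
t\mapsto h(w+t\omega,\zeta)-h(w+t\omega,\zeta')
\]
is consequently constant on $[0,1]$. Let $\zeta'$ tend to $0$, and extend to all $\zeta\geq0$ by continuity.
\end{proof}

Next, fix nonempty finite sets $W_i\subseteq\R_+^{U_i}$ such that any two members of $W_i$ differ by an element of $Z_i$. Put $W=W_1\times\dots\times W_d$.

\begin{defi}[regret]
For $w\in W$ and a distribution $\mu$ on $L$, the \emph{regret} $\rho^w(\mu)$ and the \emph{least regret} $\hat\rho(\mu)$ are the vectors with coordinates
\[
\rho_i^w(\mu)=w_i\cdot\Phi_i(\mu)-\min_{a\in L}w_i\cdot\Phi_i(a),
\qquad
\hat\rho_i(\mu)=\min_{w\in W}\rho_i^w(\mu).
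\]
A vector $\tau\in\R^d$ is \emph{available} if for every $w\in W$ there is an element $a\in L$ with $\rho^w(a)\le\tau$.
\end{defi}

\begin{lem}\label{transport}
For every $a\in L$ and $w\in W$ there is a distribution $\nu$ on $L$ with $\rho^w(\nu)\le\hat\rho(a)$. It can be chosen from a finite set of rational distributions that depends only on $\Gamma$. If all functions of $\Gamma$ are $\{0,1\}$-valued, it can be chosen to be a point mass.
\end{lem}

\begin{proof}
For a distribution $\mu$ on $L$, let $Q_i(\mu)$ be the polytope of distributions $\nu$ on $L$ with $\Phi_j(\nu)\le\Phi_j(\mu)$ for all $j\ne i$. By linear programming duality,
\[
\min_{\nu\in Q_i(\mu)}\rho_i^w(\nu)
=\max_{\zeta\ge0}\Bigl(h(w_i,\zeta)-h(w_i,0)-\zeta\cdot(\Phi_j(\mu))_{j\ne i}\Bigr).
\]
By Lemma~\ref{decouple}, this number is independent of $w\in W$. Since $\mu\in Q_i(\mu)$, it is at most $\hat\rho_i(\mu)$.

Start with the point mass $\mu^0$ at $a$. For $i=1,\dots,d$, let $\mu^i$ be a vertex of $Q_i(\mu^{i-1})$ that minimizes $\rho^w_i$. No step other than the $i$-th increases $\Phi_i$. Therefore
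\[
\rho_i^w(\mu^d)\le\rho_i^w(\mu^i)\le\hat\rho_i(\mu^{i-1})\le\hat\rho_i(a),
\]
and we take $\nu=\mu^d$. The polytopes that can occur, and their vertices, form a finite rational collection independent of $W$.

In the $\{0,1\}$-valued case, if $\mu$ is a point mass, each inequality defining $Q_i(\mu)$ is either vacuous or excludes some elements from the support. All vertices of $Q_i(\mu)$ are then point masses.
\end{proof}

\begin{lem}\label{mixture}
For every positive integer $q_0$ there is an integer $q\ge2$, depending only on $\Gamma$ and $q_0$, with the following property. If $\mu$ is a distribution on $L$ whose probabilities are multiples of $1/q_0$, then there are $b_1,\dots,b_q\in L$ such that every $\hat\rho(b_j)$ is available and
\[
\frac1q\sum_{j=1}^q\hat\rho(b_j)\le\hat\rho(\mu).
\]
\end{lem}

\begin{proof}
Call $a\in L$ \emph{good} if $\hat\rho(a)$ is available, and \emph{bad} otherwise. For each bad $a$, choose $w\in W$ witnessing this, and let $\nu_a$ be given by Lemma~\ref{transport}. Then
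\begin{equation}\label{super}
\sum_b\nu_a(b)\hat\rho(b)\le\sum_b\nu_a(b)\rho^w(b)\le\hat\rho(a).
\end{equation}
Consider the Markov chain that moves from a bad $a$ according to $\nu_a$ and stops at good elements.

Suppose the chain cannot leave some nonempty set of bad elements. Choose $a$ in this set with $\hat\rho(a)$ lexicographically least. By (\ref{super}), every $b$ in the support of $\nu_a$ has $\hat\rho(b)=\hat\rho(a)$. Since $\rho^w(b)\ge\hat\rho(b)$, a second use of (\ref{super}) gives $\rho^w(b)=\hat\rho(a)$. This contradicts the choice of $w$. Hence the chain stops with probability one.

Start the chain from $\mu$, and let $\pi$ be the distribution of its final state. Then
\[
\sum_b\pi(b)\hat\rho(b)\le\sum_a\mu(a)\hat\rho(a)\le\hat\rho(\mu).
\]
The first inequality follows from (\ref{super}). The second holds because each $\hat\rho_i$ is a minimum of affine functions. There are only finitely many possible transition matrices and starting distributions, and all are rational. So all possible distributions $\pi$ have a common denominator $q\geq2$. List each $b$ exactly $q\pi(b)$ times.
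\end{proof}

\section{Recovering optimal solutions from the projections}

The language is still closed and decoupled. We first describe the procedure that combines solutions of the projections. We then show that it reaches any given optimal value once a few variables have been fixed.

\begin{defi}[the procedure \Merge]
Let $P$ have variables $v_1,\dots,v_m$.
\begin{itemize}
\item[1.] For each $i$, find an assignment $s^i$ minimizing $F_i$. Move its values into $C$ one at a time without increasing $F_i$. This is possible because fields are nonnegative.
\item[2.] Maintain a table of $d$-tuples $(t^1,\dots,t^d)$ of assignments, initially containing only $(s^1,\dots,s^d)$. The \emph{score} of a tuple is $(F_1(t^1),\dots,F_d(t^d))$.
\item[3.] For $j=1,\dots,m$, replace every tuple by the $|C|$ tuples obtained by giving $v_j$ one common value from $C$ in all its assignments. Keep one tuple for each score.
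\item[4.] Each remaining tuple consists of $d$ copies of one assignment. Output these assignments.
\end{itemize}
\end{defi}

There are $O(n^d)$ scores. Apart from solving the $d$ projections, \Merge\ therefore takes polynomial time.

Lemma~\ref{mixture} controls averages only. The next lemma converts averages into exact choices.

\begin{lem}\label{sunflower}
Fix $q\ge2$ and $d$. Suppose $|V|\le N$, and each $v\in V$ has vectors $\tau_v^1,\dots,\tau_v^q\in\{0,\dots,N\}^d$ with average $\bar\tau_v$. Then there are a set $R\subseteq V$ of size $O(\log^2N)$ and indices $j(v)$ such that
\[
\sum_{v\notin R}\tau_v^{j(v)}=\sum_{v\notin R}\bar\tau_v .
\]
\end{lem}

\begin{proof}
The \emph{signature} of $T\subseteq V$ is $(\sum_{v\in T}\tau_v^j)_{j\le q}$. Choose $t=O(\log N)$ so that there are at most $2^t$ signatures.

Any $2qt^2$ variables have at least $(2qt)^t$ subsets of size $t$. At least $(qt)^t>t!(q-1)^t$ of these subsets share a signature. By the sunflower lemma \cite{ER60}, any family of more than $t!(q-1)^t$ sets of size $t$ contains $q$ sets whose pairwise intersections all coincide. Removing that common intersection leaves disjoint nonempty sets $T_1,\dots,T_q$ with equal signatures.

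Put $j(v)=j$ for $v\in T_j$. Then
\[
\sum_{j}\sum_{v\in T_j}\tau_v^j=q\sum_{v\in T_1}\bar\tau_v=\sum_j\sum_{v\in T_j}\bar\tau_v.
\]
Remove these variables and repeat until fewer than $2qt^2$ remain.
\end{proof}

For each $a\in D$, choose a rational minimal point of $K$ below $\Phi(a)$. The smallest face containing this point is bounded; otherwise we could decrease one coordinate and stay in the face. Hence there is a rational distribution $\mu_a$ with
\[
\Phi(\mu_a)\le\Phi(a)
\]
whose support is a cell. Let $q_0\ge2$ be a common denominator of these distributions, and let $r$ be the largest arity in $\Gamma$. Call a distribution \emph{coarse} if its probabilities are multiples of $1/q_0$. Point masses are coarse. Fields and values arising from coarse distributions have entries that are multiples of $q_0^{-r}$ and of size $O(n)$.

\begin{lem}\label{merge}
Give each variable $v$ of a problem a cell $L_v$ and a coarse distribution $x_v$ on $L_v$. There is a set $R$ of $O(\log^2n)$ variables such that:
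\begin{itemize}
\item[(1)] some $y\in\prod_{v\notin R}L_v$ satisfies $F(y,x_R)\le F(x)$;
\item[(2)] if every $L_v$ is $C$ and $x$ is an ordinary assignment, then \Merge, run with the variables of $R$ fixed as in $x$, outputs such a $y$.
\end{itemize}
If all functions of $\Gamma$ are $\{0,1\}$-valued, then in (2) we may take $R=\varnothing$.
\end{lem}

\begin{proof}
For each $v$, let $W_i$ be the set of fields of criterion $i$ at $v$ as the other variables range over coarse distributions on $C$. By Lemma~\ref{fields}, the results of Section~5 apply to these sets and the cell $L_v$. Lemma~\ref{mixture} gives available vectors $\tau_v^1,\dots,\tau_v^q$ whose average is at most $\hat\rho(x_v)$.

After multiplication by $q_0^r$, these vectors have nonnegative integer entries of size $O(n)$. Lemma~\ref{sunflower} therefore gives a set $R$ and available vectors $\tau_v$ with
\begin{equation}\label{offsets}
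\sum_{v\notin R}\tau_v\le\sum_{v\notin R}\hat\rho(x_v).
\end{equation}

Keep the variables of $R$ at $x_R$, and let $F_i^*$ be the minimum of $F_i$ over $\prod_{v\notin R}L_v$. Starting from $x$, replace the distributions $x_v$, $v\notin R$, one at a time by an element of $L_v$ minimizing the current field of criterion $i$. Each replacement lowers $F_i$ by at least $\hat\rho_i(x_v)$. Doing this separately for each $i$ and using (\ref{offsets}), we obtain
\begin{equation}\label{lower}
F^*+\sum_{v\notin R}\tau_v\le F(x).
\end{equation}

Now take any tuple $(t^1,\dots,t^d)$ of assignments in $\prod_{v\notin R}L_v$, and any $v\notin R$. Let $w_i$ be the field of criterion $i$ at $v$ under $(t^i,x_R)$. Then $w\in W$, so some $a\in L_v$ has $\rho^w(a)\le\tau_v$. Setting $v$ to $a$ in all $d$ assignments changes the $i$-th coordinate of the score by
\[
\rho_i^w(a)-\rho_i^w(t^i(v))\le\tau_{v,i}.
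\]
Start from a tuple with score $F^*$ and treat each $v\notin R$ in turn. We end with a single assignment of value at most $F^*+\sum_{v\notin R}\tau_v$. With (\ref{lower}), this proves (1).

The step just described applies to every tuple. So it does not matter which representative of a score \Merge\ retains. By induction, after each step its table contains a score bounded by $F^*$ plus the sum of $\tau_v$ over the variables treated so far. This proves (2).

In the $\{0,1\}$-valued case, Lemma~\ref{transport} shows that $\hat\rho(x_v)$ is itself available when $x_v$ is a point mass. We can then take $\tau_v=\hat\rho(x_v)$ and $R=\varnothing$.
\end{proof}

It remains to deal with the elements outside $C$. They may interact arbitrarily with one another, and an optimal solution may need them. We show that it needs few.

\begin{lem}\label{few}
For every assignment $s$ there is an assignment $s'$ with $F(s')\le F(s)$ that takes values outside $C$ at only $O(\log^3n)$ variables. If all functions of $\Gamma$ are $\{0,1\}$-valued, $s'$ can be chosen with all its values in $C$.
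\end{lem}

\begin{proof}
For $A\subseteq V$, let $x^A$ equal $\mu_{s(v)}$ at $v\in A$ and agree with $s$ elsewhere. Define the \emph{slack}
\[
\sigma(A)=F(s)-F(x^A).
\]
By monotonicity, the slack is nonnegative and can only decrease when $A$ shrinks.

Begin with $A=V$. Fix the variables outside $A$ as in $s$, and apply Lemma~\ref{merge}(1), taking $L_v$ to be the support of $\mu_{s(v)}$. We obtain a set $R\subseteq A$ of size $O(\log^2n)$ and an assignment $y$ on $A'=A\setminus R$. Write $z$ for the fractional assignment equal to $y$ on $A'$ and to $x^A$ elsewhere. Then $F(z)\le F(x^A)$. Let $s'$ equal $y$ on $A'$ and $s$ elsewhere. Thus $s'$ arises from $z$ by restoring the original values on $R$.

For a constraint $e$, let $\Delta_e(y)$ be the increase in its expected cost caused by this restoration. Regard $\Delta_e$ as a function on $\prod_{v\in A'}L_v$. It is nonnegative by monotonicity, and it depends on at most $r$ coordinates. Under the distributions $\mu_{s(v)}$, every choice of these coordinates has probability at least $q_0^{-r}$. Hence $\Delta_e(y)\le q_0^r\,\mathbb E\Delta_e$. Summing over the constraints of each criterion gives
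\[
F(s')-F(z)\le q_0^r\bigl(F(x^{A'})-F(x^A)\bigr),
\]
and therefore
\[
F(s')\le F(s)-\sigma(A)+q_0^r\bigl(\sigma(A)-\sigma(A')\bigr).
\]

If $\sigma(A')\ge(1-q_0^{-r})\sigma(A)$, then $F(s')\le F(s)$ and we stop. Otherwise, replace $A$ by $A'$ and repeat. In that case some positive coordinate of the slack has dropped by a factor bounded away from $1$, and none has increased. Positive coordinates lie between $q_0^{-r}$ and $O(n)$. There are thus $O(\log n)$ rounds, each removing $O(\log^2n)$ variables. The final $s'$ has values in $C$ at all the remaining variables.

In the $\{0,1\}$-valued case, every $b$ in the support of $\mu_a$ satisfies $\Phi(b)\le\Phi(a)$. So we simply replace each value of $s$ by such a $b$.
\end{proof}

\begin{thm}\label{algorithm}
Let $\Gamma$ be closed and decoupled. Given an oracle for minimizing a sum of constraints from a single $\Gamma_i$, $\Front(\Gamma)$ is solvable in time $n^{O(\log^3n)}$. The time is polynomial if all functions of $\Gamma$ are $\{0,1\}$-valued.
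\end{thm}

\begin{proof}
Fix $O(\log^3n)$ variables in all possible ways, and run \Merge\ on each resulting problem. Output the minimal values found, with their assignments.

Let $s$ be any assignment. By Lemma~\ref{few}, it can be replaced by an assignment $s'$ that is no worse and has values in $C$ outside a set $X$ of size $O(\log^3n)$. Fix $X$ as in $s'$, and apply Lemma~\ref{merge}(2) to the remaining variables. The run that fixes $X\cup R$ as in $s'$ finds a value at most $F(s)$. Hence every optimal value is found.

In the $\{0,1\}$-valued case both $X$ and $R$ are empty, and one run suffices.
\end{proof}

We can now classify all languages, closed or not.

\begin{thm}\label{main}
Let $\Gamma=(\Gamma_1,\dots,\Gamma_d)$ consist of finite sets of $\N$-valued functions on a finite domain, and let $\mathcal B$ be the family of Proposition~\ref{constants}.
\begin{itemize}
\item[(1)] Suppose that, for every $B\in\mathcal B$, the language $\Gamma^B$ is decoupled and each of its $d$ components is symmetric. Then $\Front(\Gamma)$ is solvable in time $n^{O(\log^3n)}$, and in polynomial time if all functions of $\Gamma$ are $\{0,1\}$-valued.
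\item[(2)] Otherwise, $\Front(\Gamma)$ is NP-hard.
\end{itemize}
It is decidable from $\Gamma$ which case holds.
\end{thm}

\begin{proof}
In case (1), Theorems~\ref{tz} and~\ref{algorithm} solve the restriction of the problem to each $B\in\mathcal B$. By Proposition~\ref{constants}(1), the minimal values obtained form the required front.

In case (2), some $\Front(\Gamma^B)$ is NP-hard by Theorem~\ref{tz} or Theorem~\ref{hard}. Proposition~\ref{constants}(2) transfers the hardness to $\Gamma$.

Finally, $\mathcal B$ is computable, and both conditions in (1) are finite tests on rational polyhedra.
\end{proof}

The front also gives the optimum of every efficiently computable monotone aggregation of the criteria, such as their maximum or their product. Our last result shows that case (1) contains problems that, under ETH, are not polynomial.

\begin{thm}\label{inter}
Let $D=\{0,1,2\}$, let $\Gamma_1$ consist of $x$ and $[x=y=1]$, and let $\Gamma_2$ consist of $2-x$. Then $\Front(\Gamma)$ is solvable in time $n^{O(\log n)}$. Under ETH it is not solvable in time $n^{o(\log n)}$, and it is not NP-hard.
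\end{thm}

\begin{proof}
Let $p_v$ and $p'_v$ count the constraints $x$ and $2-x$ on the variable $v$. Suppose more than $2\log_2(n+1)$ variables have the value $1$. Then two distinct subsets of them have the same sum of the vectors $(p_v,p'_v)$. Remove the intersection of these subsets, and change one of them to $0$ and the other to $2$. Neither criterion increases, and fewer variables have the value $1$.

We may therefore guess the $O(\log n)$ variables with value $1$. The cost is additive in the other variables, which range over $\{0,2\}$, and dynamic programming finds their front. This proves the upper bound.

For the lower bound, recall that ETH excludes time $2^{o(m)}$ for 3-SAT with $m$ clauses \cite{IPZ01}.

\begin{scsp}
Put $k=\lceil\sqrt m\rceil$, and divide the clauses into $k$ groups of at most $k$ clauses, numbered $0,\dots,k-1$. For each group, introduce one variable for every satisfying assignment of its clauses, on the Boolean variables occurring in them. Put the constraint $[x=y=1]$ on every inconsistent pair from different groups.

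Let $M=k2^k$. On each variable of group $i$ put $M+2^i$ copies of $x$ and $M+2^i$ copies of $2-x$. Let $S$ be the total number of copies of $x$, and put $T=kM+2^k-1$. The problem has size $2^{O(k)}$.
\end{scsp}

For an assignment, let $n_i$ be the sum of its values in group $i$. Its value is at most $(T,2S-T)$ exactly when no binary constraint has positive cost and
\[
\sum_i n_i(M+2^i)=T.
\]
The size of $M$ forces $\sum_i n_i=k$, and hence $\sum_i n_i2^i=2^k-1$. The number $2^k-1$ is not a sum of fewer than $k$ powers of two, so no power can be repeated. Thus every $n_i$ equals $1$.

Such an assignment selects one satisfying assignment from each group, and the selected assignments are consistent. It therefore exists exactly when the formula is satisfiable. Time $n^{o(\log n)}$ would give time $2^{o(m)}$ for 3-SAT. NP-hardness, together with the upper bound, would give a quasi-polynomial algorithm for 3-SAT. Both contradict ETH.
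\end{proof}

\section{Related work}

\subsection{Abstraction and multi-criteria constraints}

The abstraction theorems of \cite{BCR02,LY08} concern one translation and all problems over a semiring. Theorem~\ref{algorithm} fixes a language and combines several translations, none of which need preserve optimal solutions. Theorems~\ref{tz} and~\ref{hard} show that, for a closed finite-valued language, the problem is NP-hard whenever this method fails to apply or meets an NP-hard projection.

Semirings of Pareto fronts are studied in \cite{BGLR08}. Greco and Scarcello \cite{GS13} investigate tractable classes of multi-objective constraint problems. Bhangale, Kopparty and Sachdeva \cite{BKS15} give approximation algorithms for several simultaneous Max-CSP instances. We know of no published classification of the exact problem for all finite-valued languages when $d\ge2$.

\subsection{Classifications by language}

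For $d=1$ there are no mixed edges, and the classification is that of Thapper and \v{Z}ivn\'y \cite{TZ16}, which we use as a black box. Their work is also the precedent for studying a finite-valued language through its unary functions and the pairs of elements that these single out. Proposition~\ref{constants} plays the role of the passage to cores with constants in \cite{BJK05}; here a family of subdomains takes the place of one core.

Bulatov and Marx \cite{BM10} proved a P versus NP-complete dichotomy for hard constraints with a prescribed number of occurrences of each domain element. In their setting every element can be counted. In ours, an element may be invisible to all counting gadgets and still be needed in an optimal solution. The element $1$ in Theorem~\ref{inter} behaves in this way.

\subsection{Fixing few variables}

Guessing a few variables before optimizing is used for congruence constraints by N\"agele, Sudakov and Zenklusen \cite{NSZ19} and by Brakensiek, Gopi and Guruswami \cite{BGG19}. The latter paper also obtains superpolynomial lower bounds from ETH. The exchange of subsets with equal sums in Theorem~\ref{inter} is the argument of Eisenbrand and Shmonin \cite{ES06}, and Lemma~\ref{sunflower} combines it with the sunflower lemma. Grouping clauses is the standard method for deriving such lower bounds from ETH.

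\section{Conclusions}

We classified the computation of all optimal values for multi-criteria problems in which each criterion is built from its own finite-valued language and weights are unary. Theorem~\ref{main} gives a decidable dichotomy between NP-hardness and time $n^{O(\log^3n)}$. For $\{0,1\}$-valued functions it gives a dichotomy between NP-hardness and polynomial time. On the easy side, the front is recovered from the projections onto the single criteria. Theorem~\ref{inter} shows that, under ETH, allowing one more cost value already destroys the polynomial-time dichotomy.

Several questions remain open here. We have not closed the gap between the exponents $\log n$ and $\log^3n$, nor determined exactly which languages with general integer costs are polynomial. The proofs also do not cover infinite costs, or languages in which a constraint must contribute to several criteria at once.

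\end{document}
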